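# Bandit Multiclass Classification: How Many Convex Pieces Certify an Error Bound

Claude

*Autonomous unpublished manuscript*

## 1 A Lower Bound for Algorithms That Keep Few Convex Pieces

Under bandit feedback, a wrong prediction only says that one of the other $K-1$ classes is right. The set of consistent linear classifiers therefore breaks into convex pieces. The Biased Halving algorithm of [1, Section 2] accepts more errors in exchange for fewer pieces. In dimension $d$ it makes $M$ errors with $S$ pieces, where $\ln S\cdot\ln M\approx Kd$ up to logarithmic factors.

We prove a lower bound of the same form, with no complexity assumption. It applies to algorithms whose pieces have limited rank (Definition 1) and justify their error bound (Assumption 2). Section 3 gives an upper bound that matches it for rank zero in a range of margins. Section 4 shows that some limit on the rank is necessary, because one unrestricted convex set is enough for polynomially many errors. Section 5 shows that a single polytope can do this only with exponentially many facets.

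Throughout, $K\ge3$, $\|x_t\|\le1$ and $0<\gamma\le1$. Matrices carry the Frobenius norm, and $B$ is the unit ball of $\mathbb R^{K\times d}$. The classifiers that give $x$ the label $i$ with margin $\gamma$ form the set
$$C_i(x)=\{W:(Wx)_i\ge (Wx)_j+\gamma\ \text{ for all } j\ne i\}.$$
After predicting $\tilde y_t$, the learner is told whether $\tilde y_t=y_t$. Let $F_t=C_{\tilde y_t}(x_t)$ if so, and $F_t=\bigcup_{i\ne\tilde y_t}C_i(x_t)$ if not.

**Definition 1 (piece).** *A piece of rank $r$ at time $t$ is a set*
$$B\ \cap\ \{W:\mathcal A(W)\in Q\}\ \cap\bigcap_{(s,i)\in J}C_i(x_s),$$
*where $\mathcal A:\mathbb R^{K\times d}\to\mathbb R^r$ is linear, $Q$ is closed and convex, and $J\subseteq[t-1]\times[K]$.*

A piece of rank zero guesses the labels of any number of past examples, as the cones of Biased Halving do. Rank $r$ also permits $r$ arbitrary halfspaces, or any convex condition on $r$ linear measurements of $W$.

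**Assumption 1 (Algorithm).** *The algorithm keeps a set $\Omega_t$ that is a union of at most $S$ pieces, with $\Omega_1=B$ and $\Omega_{t+1}\supseteq\Omega_t\cap F_t$. It may be randomized, and its time and other memory are unlimited.*

The algorithm may thus skip feedback, forget constraints, and split or merge pieces.

**Assumption 2 (certified error bound).** *Call a label $y$ admissible in round $t$ if $\Omega_t\cap C_y(x_t)\neq\emptyset$. The expected number of errors is at most $M$ against every adaptive adversary that uses only admissible labels, however long it plays. Here $M\ge K$ is an integer, and we say that the algorithm certifies $M$.*

A fixed separator $W^*\in B$ with margin $\gamma$ never leaves $\Omega_t$, so a certified bound holds on all such separable data. Assumption 2 asks for more: the bound may rely only on what the pieces have excluded. Halving arguments have this property, as we check in Section 3.

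**Theorem 2.** *There is an absolute constant $c\in(0,1)$ such that the following holds under Assumptions 1 and 2 whenever $\ln M\le cd$. Let*
$$m^*=\min\left\{\frac1{\gamma^2},\ \frac{Kd}{\ln M}\right\}.$$

*(a) If all pieces have rank zero, then $\ln(SM)\ge c\,m^*\ln K$.*

*(b) If all pieces have rank at most $cKd$, then $\ln(SM)\ge c\,m^*$.*

Both parts use the same adversary. Let $n=d-1$ and $T=17M^2$. Let $p_t$ be the probability that the algorithm predicts class 1, given $x_t$ and the history, which includes $\Omega_1,\dots,\Omega_t$.

---
**Algorithm 1:** Adversary

Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $\{\pm1/\sqrt n\}^n$. For $t=1,\dots,T$:

1. Set $x_t=(1,\xi_t)/\sqrt2$. Call the round *weak* if $p_t\ge1-\frac1{8M}$.
2. In a weak round, let $y_t$ be the smallest admissible label other than 1. Otherwise let $y_t=1$.
3. If there is no admissible label of the required kind, stop. The adversary is *stuck*.
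4. Play the round. If it is weak and $\tilde y_t\neq1$, stop.

---

Whenever the game continues past round $t$, Assumption 1 gives
$$\Omega_{t+1}\supseteq\begin{cases}\Omega_t\cap\bigcup_{i\ne1}C_i(x_t)&\text{if the round is weak,}\\ \Omega_t\cap C_1(x_t)&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 3.** *The adversary gets stuck with probability greater than $1/4$. This holds for any distribution of the unit vectors $\xi_t$.*

*Proof.* A played weak round is an error with probability at least $1/2$, so there are at most $2M$ of them in expectation. Hence Line 4 stops the game with probability at most $2M/(8M)=1/4$. If the lemma failed, all $T$ rounds would be played with probability at least $1/2$. Each played round is an error with probability at least $1/(8M)$. The expected number of errors would then be at least $T/(16M)>M$. □

It remains to show that a few pieces cannot make the adversary stuck. For a matrix $Z$ with rows $z_2,\dots,z_K\in\mathbb R^n$, let $W(Z)$ have first row $\sqrt2\gamma(3,0)$ and $i$-th row $\sqrt2\gamma(0,z_i)$. Then
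$$(W(Z)x_s)_1=3\gamma,\qquad (W(Z)x_s)_i=\gamma\langle z_i,\xi_s\rangle,\qquad\|W(Z)\|^2=2\gamma^2(9+\|Z\|^2).\tag2$$

We use the restricted isometry property of random sign matrices [2]. There is an absolute $\kappa\in(0,1)$ such that, for $k=\lfloor\kappa n/\ln T\rfloor$ and with probability at least $1-2e^{-\kappa n}$,
$$\tfrac{11}{12}\|a\|^2\le\Big\|\sum_sa_s\xi_s\Big\|^2\le\tfrac{13}{12}\|a\|^2\quad\text{for all $a$ with at most $k$ nonzero entries.}\tag3$$
Call a sequence satisfying (3) *regular*. We have $3\le M\le e^{cd}$ and $T\le M^5$, so a small $c$ makes $n/\ln T$ as large a constant as we need. In particular $k=\Theta(d/\ln M)$, and the sequence is regular with probability at least $15/16$.

**Lemma 4.** *Let the sequence be regular, and let $J\subseteq[T]$ have $|J|\le k/144$. Some $z$ with $\|z\|\le16\sqrt{|J|}$ has $\langle z,\xi_s\rangle\ge4$ for $s\in J$ and $\langle z,\xi_s\rangle\le2$ for $s\notin J$.*

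*Proof.* This is the standard dual certificate of compressed sensing [3]. Write $\Xi a=\sum_sa_s\xi_s$. Sort the entries of any $a$ by decreasing magnitude into blocks $a^0,a^1,\dots$ of size $k$. Then $\sum_{j\ge1}\|a^j\|\le\|a\|_1/\sqrt k$, so (3) gives
$$\|\Xi a\|\ge\tfrac34\|a^0\|-\tfrac54\sum_{j\ge1}\|a^j\|\ge\tfrac34\|a\|-2\|a\|_1/\sqrt k.$$
If $z$ does not exist, the separation theorem gives an $a$ with
$$16\sqrt{|J|}\,\|\Xi a\|<4\|a_J\|_1-2\|a_{J^c}\|_1.$$
The right side is positive, so $\|a\|_1\le3\|a_J\|_1\le\sqrt k\,\|a\|/4$. Therefore $\|\Xi a\|\ge\|a\|/4$. The left side is then at least $4\|a_J\|_1$, a contradiction. □

*Proof of Theorem 2(a).* The case $K=3$ follows from part (b), so let $K\ge4$. Put
$$\ell=\lfloor k/144\rfloor\ge1,\qquad m=\left\lfloor\min\left\{\frac{\ell(K-1)}2,\ \frac1{600\gamma^2}\right\}\right\rfloor.$$
If $m=0$, then $m^*<600$ and the claim follows from $M\ge K$. Otherwise $m=\Omega(m^*)$. By Lemma 3 we can fix a run in which the sequence is regular and the adversary gets stuck.

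A *labeling* $I$ is a set of at most $m$ pairs $(s,i)$ with $i\ge2$, in which each round appears at most once and each class at most $\ell$ times. Choose row $i$ of $Z$ by applying Lemma 4 to $\{s:(s,i)\in I\}$, and put $W_I=W(Z)$. By (2), $\|W_I\|^2\le2\gamma^2(9+256m)\le1$. Also $W_I\in C_i(x_s)$ for $(s,i)\in I$, and $W_I\in C_1(x_s)$ for every round $s\le T$ not appearing in $I$.

We take a random walk through the pieces of the fixed run. At time $t$ the walk is at a piece $P_t$ of $\Omega_t$. The constraints of $P_t$ with labels other than 1 will form a labeling $I_t$ with $W_{I_t}\in P_t$. The walk starts at $B$ with $I_1=\emptyset$, and it halts if $|I_t|=m$.

Suppose $|I_t|<m$. At least $(K-1)/2$ of the classes $2,\dots,K$ appear fewer than $\ell$ times in $I_t$. In a weak round, draw $i$ uniformly from these classes and set $I'=I_t\cup\{(t,i)\}$. In any other round set $I'=I_t$. The matrices $W_{I'}$ and $W_{I_t}$ give the same labels to $x_1,\dots,x_{t-1}$. So $W_{I'}\in P_t$, and the adversary is not stuck in round $t$.

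By (1), some piece $P_{t+1}$ of $\Omega_{t+1}$ contains $W_{I'}$. Its constraints with labels other than 1 form a set $I_{t+1}\subseteq I'$. Its remaining constraints concern rounds outside $I'$. Hence $W_{I_{t+1}}\in P_{t+1}$, and the walk moves there.

The run does get stuck, so the walk halts with probability one. It can halt at a given piece only if it drew all $m$ of that piece's labels other than 1. This has probability at most $(2/(K-1))^m$. The run has at most $ST$ pieces, so
$$(SM)^5\ge ST\ge\left(\tfrac{K-1}2\right)^m\ge K^{m/4}.\qquad\square$$

**Discussion.** Choosing the label by thresholding $p_t$ comes from [1, Section 1]. That bound, and its published counterpart [4], concern algorithms that ignore their errors. The paper [4] also shows that finding a classifier consistent with bandit feedback is NP-hard. Neither result limits the trade-off for an algorithm that chooses which errors to use.

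The walk above adapts the argument of Razborov, Wigderson and Yao [5] for the pigeonhole principle in the row model. Exponential lower bounds on the number of convex pieces are also known for branch-and-bound trees [6, 7], where pieces never merge. Patel and Vempala [8] use an asymmetric volume argument like Biased Halving to PAC learn polyhedra. The $2^{\tilde\Omega(\sqrt d)}$ statistical-query lower bounds they discuss use about $\sqrt d$ halfspaces, while Theorem 2 needs only three classes.

## 2 Pieces of Positive Rank: Splitting a Gaussian

A piece of positive rank can record a linear combination of many errors without fixing the label of any of them. Counting labels therefore no longer works. We instead divide one Gaussian distribution among the pieces, so that the mean of each share lies in its piece. Merging preserves this property by convexity, and a share of noticeable mass has a short mean. The main task is to split a share in a weak round.

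Let $N=(K-1)n$, and let $G$ be a standard Gaussian matrix with rows indexed by $2,\dots,K$. We write $e_i\otimes\xi$ for the matrix with $\xi$ in row $i$ and zeros elsewhere.

**Definition 5 (share).** *A share is a measurable $f:\mathbb R^N\to[0,1]$ with positive mass $\mathbb Ef(G)$. Its center is $54\,\mathbb E[f(G)G]/\mathbb Ef(G)$.*

**Lemma 6.** *Let $f$ have mass at least $e^{-h}$ and center $Z$. Then $\|Z\|\le77\sqrt h$. Moreover, there is a subspace $U$ of dimension at most $h$ with the following property. For every $v\perp U$ with $\|v\|\le9$, $f$ is the sum of two shares with centers $Z+v$ and $Z-v$.*

*Proof.* Let $\nu$ be the probability measure whose density with respect to the Gaussian is proportional to $f$. This density is at most $e^h$. For $\theta=\mathbb E_\nu G$, Jensen's inequality gives
$$e^{\|\theta\|^2}\le\mathbb E_\nu e^{\langle\theta,G\rangle}\le e^{h+\|\theta\|^2/2}.$$
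So $\|Z\|\le54\sqrt{2h}\le77\sqrt h$.

The set $D=\{\mathbb E_\nu[\phi(G)G]:|\phi|\le1,\ \mathbb E_\nu\phi=0\}$ is compact and convex. Its support function at $\theta$ is $\mathbb E_\nu|\langle\theta,G\rangle-b|$, where $b$ is a median of $\langle\theta,G\rangle$ under $\nu$.

Start with $U=\{0\}$. Suppose some $u\perp U$ with $\|u\|\le1/6$ lies outside $D$. Separation gives $\theta$ and $b$ with
$$\mathbb E_\nu|\langle\theta,G\rangle-b|<\langle\theta,u\rangle\le\operatorname{dist}(\theta,U)/6.$$
Scale them so that $\operatorname{dist}(\theta,U)=1$, add $\theta$ to $U$, and repeat.

After $j$ steps, $\theta_1,\dots,\theta_j$ have Gram determinant 1. The joint density of the $\langle\theta_l,G\rangle$ under $\nu$ is therefore at most $e^h(2\pi)^{-j/2}$. By Jensen's inequality again,
$$e^{-j}\le\mathbb E_\nu\exp\Big(-6\sum_{l\le j}|\langle\theta_l,G\rangle-b_l|\Big)\le e^h\big(3\sqrt{2\pi}\big)^{-j}\le e^{h-2j}.$$
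So the process ends with $\dim U\le h$. For $v$ as in the statement, $v/54\in D$. With the corresponding $\phi$, the two shares are $f\cdot(1\pm\phi)/2$. □

Fix
$$\epsilon=1/25000,\qquad\rho^2=\epsilon k/2,\qquad h=\ln(16ST).$$
For small $c$ we have $\rho\ge18$ and $cKd\le\epsilon N$. We will derive a contradiction from
$$h\le\epsilon^2\min\{\gamma^{-2},\ (K-1)\rho^2\}.\tag4$$
Say that a share *fits* a piece $P$ if its center $Z$ has $W(Z)\in P$ and every row of $Z$ has norm at most $\rho$.

**Lemma 7.** *Assume (4), and fix a regular sequence $\xi_1,\dots,\xi_{t-1}$. Let $P$ be a piece of rank at most $\epsilon N$ at time $t$. Let $f$ fit $P$, with center $Z$ and mass at least $e^{-h}$. With probability at least $1-\frac1{16T}$ over $\xi_t$, both of the following hold:*

*(i) $W(Z)\in C_1(x_t)$;*

*(ii) $f$ is the sum of two shares that fit $P$ and whose centers $Z^\pm$ satisfy $W(Z^\pm)\in\bigcup_{i\ne1}C_i(x_t)$.*

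*Proof.* Let $V\subseteq\mathbb R^N$ be spanned by four groups of directions, each of dimension at most $\epsilon N$.

1. The row space of the linear part of $Z\mapsto\mathcal A(W(Z))$, where $\mathcal A$ is the map in the definition of $P$.
2. The subspace $U$ of Lemma 6. By (4), $h\le\epsilon N$.
3. All directions in the rows with $\|z_l\|>\rho/2$. There are at most $4\cdot77^2h/\rho^2\le\epsilon(K-1)$ such rows.
4. The matrices $e_l\otimes\xi_s$ with $s<t$ and $\langle z_l,\xi_s\rangle>1$. If $j\le k$ rounds qualify for row $l$, then (3) gives $j\le\rho\sqrt{13j/12}$, so $j<\epsilon k$. Each row therefore contributes at most $\epsilon n$ directions.

Let $\Pi$ be the orthogonal projection onto $V$, and let $\Pi_l$ be its diagonal block for row $l$. Then $0\preceq\Pi_l\preceq I$ and $\sum_l\operatorname{tr}\Pi_l\le4\epsilon(K-1)n$. Since $K\ge3$, two rows $i\neq j$ have traces at most $8\epsilon n$. None of these choices depends on $\xi_t$.

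For a standard Gaussian $g\in\mathbb R^n$, Hoeffding's lemma gives
$$\mathbb Ee^{n\xi_t^\top\Pi_l\xi_t/4}=\mathbb Ee^{\sqrt{n/2}\,\langle\xi_t,\Pi_l^{1/2}g\rangle}\le\mathbb Ee^{g^\top\Pi_lg/4}=\det(I-\Pi_l/2)^{-1/2}\le e^{\operatorname{tr}\Pi_l/2}.$$
Consider the conditions

- $\|\Pi(e_l\otimes\xi_t)\|\le1/24$ for $l\in\{i,j\}$;
- $|\langle z_l,\xi_t\rangle|\le1$ for all $l$;
- $|\langle\xi_s,\xi_t\rangle|\le1/12$ for all $s<t$.

By Markov's and Hoeffding's inequalities, one of them fails with probability at most
$$2e^{-n/4608}+2KT^{-1/\epsilon}+2Te^{-n/288}\le\frac1{16T},$$
because $K\le T$ and $n/\ln T$ is large. Assume they all hold. Then (i) follows from (2).

Put $v=6(I-\Pi)\big((e_i-e_j)\otimes\xi_t\big)$. We have $v\perp V$ and $\|v\|\le9$, and $v$ is within distance $1/2$ of $6(e_i-e_j)\otimes\xi_t$. Lemma 6 splits $f$ into shares with centers $Z^\pm=Z\pm v$. We check that they fit $P$.

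Rows of norm greater than $\rho/2$ do not move, and the others end with norm at most $\rho/2+9\le\rho$. The value of $\mathcal A(W(Z))$ does not change. Since $\|Z^\pm\|\le86\sqrt h$, (2) and (4) give $W(Z^\pm)\in B$.

For $s<t$, each score $\langle z_l,\xi_s\rangle$ either stays fixed, or starts at most 1 and ends at most $1+\frac6{12}+\frac12=2$. In these units class 1 has score 3, and any other class needs score at least 4 to win. A score of at most 2 thus cannot violate a label constraint, and a winning score stays fixed. All label constraints of $P$ are preserved.

Finally, row $i$ of $Z^+$ has score at least $-1+6-\frac12>4$ on $\xi_t$, and its other rows have score at most $3/2$. So $W(Z^+)\in C_i(x_t)$. In the same way $W(Z^-)\in C_j(x_t)$. □

*Proof of Theorem 2(b).* Assume (4). While the game runs and the sequence so far is regular, we keep at most one share for each piece of $\Omega_t$. Each share fits its piece, their pointwise sum is at most 1, and they are determined by the history before $\xi_t$. We start with $f\equiv1$, whose center is 0.

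In round $t$, first delete the shares of mass less than $e^{-h}$. Their total mass is at most $Se^{-h}=\frac1{16T}$. Then reveal $\xi_t$, and delete the shares for which the conclusion of Lemma 7 fails. Their expected total mass is also at most $\frac1{16T}$. If any share remains, the adversary is not stuck in this round.

If the round is weak, split each remaining share as in Lemma 7(ii). If the game continues, then by (1) each share fits some piece of $\Omega_{t+1}$. Assign it to one such piece, and add up the shares assigned to the same piece. The center of a sum is a convex combination of the centers, so the sum still fits.

The expected mass deleted during the whole game is at most $1/8$. If the sequence is regular and the adversary gets stuck, the deleted mass is 1. So the adversary gets stuck with probability at most $\frac18+\frac1{16}$, contradicting Lemma 3.

Hence (4) is false. The claim follows from $\rho^2=\Theta(d/\ln M)$ and $16ST\le(SM)^8$. □

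**Discussion.** The proof uses the rank limit only in the first $T$ rounds. When $d\ge17M^2/c$, it therefore covers arbitrary convex conditions on all past scores $Wx_1,\dots,Wx_{t-1}$.

Theorem 2 does not bound the running time of all learners. For $K=3$, the kernel algorithm of [4] is efficient and makes $2^{\tilde O(\log^2(1/\gamma))}$ errors. At $\gamma=d^{-1/4}$ this is quasipolynomial in $d$, while Theorem 2(b) forces $SM\ge e^{\Omega(\sqrt d)}$. That algorithm works in a lifted feature space, and low-rank pieces in the original space cannot match it.

## 3 Biased Halving: The Matching Upper Bound

We run the algorithm of [1] with the standard Gaussian measure $\mu$ on $\mathbb R^{K\times d}$ and use a sharper estimate of the final measure. For a set $J$ of label constraints, let $P(J)$ be its piece of rank zero, and define the cone
$$\Gamma(J)=\{W:(Wx_s)_i>(Wx_s)_j\text{ for all }(s,i)\in J,\ j\ne i\}.$$

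---
**Algorithm 2:** Biased Halving with Gaussian measure

Set $\alpha=M^{-1/2}$ and start with the list $\{\emptyset\}$. In round $t$, let $\Omega_t$ and $\Gamma_t$ be the unions of $P(J)$ and of $\Gamma(J)$ over the list.

1. If some class $i$ has the top score on $x_t$ for at least a $1-\alpha$ fraction of $\Gamma_t$ under $\mu$, predict $i$. If this is wrong, *split*: replace each $J$ by the sets $J\cup\{(t,j)\}$ for $j\ne i$.
2. Otherwise predict uniformly at random. If this is right, add $(t,y_t)$ to each $J$.
3. Remove every $J$ with $P(J)=\emptyset$.

In the *depth-first version* the list is a stack, and Lines 1 and 2 use and change only its top element.

---

Define
$$\Lambda=Kd\,\ln\left(1+\frac{4\ln(2KM)}{\gamma^2Kd}\right)+2,\qquad q=\left\lfloor\frac{2\Lambda}{\ln M}\right\rfloor.$$

**Lemma 8.** *If $|J|\le M$ and $P(J)\ne\emptyset$, then $\mu(\Gamma(J))\ge e^{-\Lambda}$.*

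*Proof.* Take $W\in P(J)$ and $\lambda=2\sqrt{\ln(2KM)}/\gamma$. A sample from $\mathcal N(\lambda W,I)$ violates a given inequality of $\Gamma(J)$ with probability at most $e^{-\lambda^2\gamma^2/4}=1/(2KM)$. So it lies in $\Gamma(J)$ with probability at least $1/2$.

Let $\sigma^2=1+\lambda^2/(Kd)$. A cone has the same measure under $\mathcal N(0,\sigma^2I)$ as under $\mu$. By the data processing inequality,
$$\tfrac12\ln\frac1{\mu(\Gamma(J))}-\ln2\le\mathrm{KL}\big(\mathcal N(\lambda W,I)\,\|\,\mathcal N(0,\sigma^2I)\big)\le\frac{Kd}2\ln\sigma^2.\qquad\square$$

**Theorem 9.** *Suppose $\sqrt M\ge2K\Lambda$. Algorithm 2 certifies $M$ with at most $K^q$ pieces of rank zero. Its depth-first version certifies $K^qM$ with at most $1+Kq$ pieces of rank zero.*

*Proof.* Assumption 1 holds by construction. Call a round an *update* if Line 1 or 2 changes the list. Each update multiplies $\mu(\Gamma_t)$ by at most $1-\alpha$, and each split multiplies it by at most $\alpha$.

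Since $\Lambda/\alpha+1\le M$, Lemma 8 shows that a nonempty list has undergone at most $\Lambda/\alpha$ updates and at most $q$ splits. This gives the bound $K^q$ on the number of pieces. Once the list is empty, no label is admissible. In each round the probability of an error is at most $K$ times the probability of an update. So the expected number of errors is at most $K(\Lambda\sqrt M+1)\le M$.

In the depth-first version, the same argument applies to $\mu(\Gamma(J))$ along each branch of the splitting tree. Nonempty nodes have depth at most $q$, so the stack holds at most $1+Kq$ of them. There are at most $\sum_{j\le q}(K-1)^j\le K^q$ nonempty nodes, and each receives at most $\Lambda/\alpha+1$ updates. □

From $M\ge K\ge3$ we get
$$q\le\frac{28}{\gamma^2}\qquad\text{and}\qquad q=O\left(m^*\ln\Big(2+\frac{\ln M}{\gamma^2Kd}\Big)\right).\tag5$$
Suppose both theorems apply and $\ln M\le\frac c2m^*\ln K$. If $\gamma^2\ge\ln M/(Kd)$, the least number of pieces of rank zero that certify $M$ is then $K^{\Theta(m^*)}$. For smaller margins, the two exponents differ by at most the logarithm in (5), up to constants.

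**Corollary 10.** *Let $K\ln K\le d$, $\gamma=(\ln K/(Kd))^{1/4}$ and $L=\sqrt{Kd\ln K}$. Consider algorithms satisfying Assumptions 1 and 2 with pieces of rank zero. The least possible value of $SM$ is $e^{\Theta(L)}$. Certifying $M\le e^{cL/2}$ takes at least $e^{cL/2}$ pieces, while $O(KL)$ pieces certify $e^{O(L)}$.*

*Proof.* We have $K\le L\le d$ and $\gamma^{-2}=Kd/L=L/\ln K$. If $\ln M\le cL$, then Theorem 2(a) applies with $m^*=L/\ln K$. So $\ln(SM)\ge cL$ in every case. For the upper bounds, apply Theorem 9 with $M=\lceil e^{CL}\rceil$ for a large constant $C$. By (5), $q\le28L/\ln K$. □

**Discussion.** The square root in the balanced bound of [1] thus cannot be removed for this type of algorithm. The depth-first version explains why Theorem 2 bounds the product $SM$. Once $\ln M$ is a large enough multiple of $L$, the number of pieces needed drops from exponential in $L$ to polynomial.

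## 4 Convex Hull Algorithm

We now allow pieces of rank $Kd$, which include all closed convex subsets of $B$. In this section $G$ is a standard Gaussian matrix in $\mathbb R^{K\times d}$.

---
**Algorithm 3:** Convex Hull

Start with $\Omega_1=B$. In round $t$:

1. For each admissible label $i$, let $\psi_i(G)=\max\{\langle G,W\rangle:W\in\Omega_t\cap C_i(x_t)\}$.
2. If only one label is admissible, predict it. Otherwise predict the admissible $i$ that maximizes $\Delta_i=\mathbb E[\max_j\psi_j(G)-\max_{j\ne i}\psi_j(G)]$.
3. Set $\Omega_{t+1}=\operatorname{conv}(\Omega_t\cap F_t)$.

---

**Theorem 11.** *Algorithm 3 is deterministic, keeps one piece of rank $Kd$, and certifies $\lfloor2K^3\sqrt{Kd}/\gamma\rfloor$.*

*Proof.* The potential $\Phi_t=\mathbb E\max_{W\in\Omega_t}\langle G,W\rangle$ is nonnegative and nonincreasing, and $\Phi_1\le\sqrt{Kd}$. Taking a convex hull does not change the maximum of a linear function. After an error we therefore have
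$$\Phi_{t+1}=\mathbb E\max_{j\ne\tilde y_t}\psi_j(G)\le\Phi_t-\Delta_{\tilde y_t}.$$
It suffices to show that $\sum_i\Delta_i\ge\gamma/(2K^2)$ when at least two labels are admissible.

Take admissible $i\ne j$ and the unit matrix $a=(e_i-e_j)\otimes x_t/(\sqrt2\|x_t\|)$. We have $\langle a,W\rangle\ge\gamma/\sqrt2$ on $C_i(x_t)$ and $\langle a,W\rangle\le-\gamma/\sqrt2$ on $C_j(x_t)$. So $\psi_i-\psi_j$ increases at rate at least $\sqrt2\gamma$ in direction $a$. Conditioning on the component of $G$ orthogonal to $a$ gives
$$\Pr\big[|\psi_i(G)-\psi_j(G)|\le\eta\big]\le\eta/\gamma.$$

Take $\eta=\gamma/K^2$ and a union bound over pairs. With probability at least $1/2$, the largest of the $\psi_i(G)$ exceeds the second largest by at least $\eta$. The expectation of this gap is exactly $\sum_i\Delta_i$. □

**Discussion.** Line 3 is Balas's sequential convexification [9]. The gap estimate is an isolation argument in the style of [10], and mean width is used as a potential for nested convex sets in [11]. Together they show that the number of convex pieces alone forces no trade-off at inverse polynomial margins. We do not claim that Algorithm 3 is efficient, since the description of its one piece may grow rapidly.

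## 5 One Polytope Needs Exponentially Many Facets

For constant $K$ and $\gamma$, Algorithm 3 certifies $O(\sqrt d)$ errors. We show that a single polyhedral piece of subexponential size cannot do so, even with no limit on its rank.

Let $\tau=1/64$, and normalize volume so that the unit ball $B_n$ of $\mathbb R^n$ has volume 1. In this section $\xi$ is uniform on the unit sphere. We use two standard facts [12]:

- $\Pr[|\langle y,\xi\rangle|>s]\le2e^{-ns^2/2}$ for $y\in B_n$ and $s>0$;
- the Blaschke–Santaló inequality $\operatorname{vol}(R)\operatorname{vol}(R^\circ)\le1$ for every convex body $R=-R$ with polar $R^\circ$.

**Lemma 12.** *Let $A\subseteq B_n$ be compact and convex, and let $A^\xi=\operatorname{conv}\{u\in A:|\langle u,\xi\rangle|\ge\tau\}$. There is a function $\beta$ with $\mathbb E\beta(\xi)\le2e^{-n\tau^2/4}$ such that every convex subset of $A\setminus A^\xi$ has volume at most $\beta(\xi)$.*

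*Proof.* Let $\beta(\xi)^2$ be the measure of the pairs in $A\times A$ whose midpoint is outside $A^\xi$. Every pair from a convex subset of $A\setminus A^\xi$ is of this kind, which gives the volume bound.

Consider the Macbeath region $R(y)=(A-y)\cap(y-A)$. The pairs with midpoint in a set $Y$ have measure $2^n\int_Y\operatorname{vol}R(y)\,dy$. So the midpoints with $\operatorname{vol}R(y)<8^{-n}$ contribute at most $4^{-n}$.

Fix any other $y$. It lies in $A^\xi$ provided that $|\langle y,\xi\rangle|\le\tau$ and some $v\in R(y)$ has $\langle v,\xi\rangle\ge2\tau$. The first condition fails with probability at most $2e^{-n\tau^2/2}$. If the second fails, the segment $[0,\xi]$ lies in $2\tau R(y)^\circ$. This has probability at most
$$\operatorname{vol}\big(2\tau R(y)^\circ\big)\le(16\tau)^n=4^{-n}.$$
Thus $\mathbb E\beta^2\le2\cdot4^{-n}+2e^{-n\tau^2/2}\le4e^{-n\tau^2/2}$. □

**Theorem 13.** *Let $\gamma\le1/600$ and $d\ge2$. Suppose Assumptions 1 and 2 hold, and each $\Omega_t$ is the intersection of $B$ with at most $H$ arbitrary closed halfspaces, where $H\ge1$. Then*
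$$272\,HM^2\ge e^{(d-1)/32768}.$$

*Proof.* Run Algorithm 1 with the $\xi_t$ uniform on the sphere. For $u\in B_n$, let $W_u=W(Z)$, where $z_2=256u$, $z_3=-256u$, and the other rows of $Z$ are zero. By (2), $W_u\in B$. It lies in $C_1(x_t)$ if $|\langle u,\xi_t\rangle|\le\tau/2$, and in $C_2(x_t)\cup C_3(x_t)$ if $|\langle u,\xi_t\rangle|\ge\tau$.

The set $A_t=\{u\in B_n:W_u\in\Omega_s\text{ for all }s\le t\}$ is compact, convex and independent of $\xi_t$. Let $\beta_t$ be the value given by Lemma 12 for $A_t$ and $\xi_t$. We bound the volume lost in each round.

- If the round is not weak, then by (1) only points with $|\langle u,\xi_t\rangle|>\tau/2$ are lost. Their volume is at most $2e^{-n\tau^2/8}$. If the adversary is stuck in such a round, all points of $A_t$ are of this kind.
- If the round is weak, then by (1) each halfspace of $\Omega_{t+1}$ removes a convex subset of $A_t\setminus A_t^{\xi_t}$. The loss is at most $H\beta_t$. If the adversary is stuck in such a round, then $A_t^{\xi_t}$ is empty and $\operatorname{vol}A_t\le\beta_t$.

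Since $\operatorname{vol}A_1=1$, getting stuck implies $\sum_t(2e^{-n\tau^2/8}+H\beta_t)\ge1$, where the sum is over the rounds reached. Markov's inequality and Lemma 3 give $\frac14<4HTe^{-n\tau^2/8}$. □

**Discussion.** We have not closed the logarithmic gap in (5) at small margins, or the factor $\ln K$ between the two parts of Theorem 2. Unions of several polyhedra, each with more than $cKd$ arbitrary facets, are not covered in general by either lower bound.
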